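\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\,\mathrm{d}t}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

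\title[Full order convergence in the mean]{Full order convergence in the mean of variational integrators in the optimal control of mechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Error estimates for high order direct methods usually rest on a second-order sufficient condition and describe one local minimizer. We show that Galerkin variational integrators need neither this condition nor uniqueness, once the error is averaged over the initial state. We consider smooth mechanical systems with control-affine forces and bounded optimal trajectories. The cost is convex and of quadratic growth in the control and satisfies the Legendre condition along these trajectories; it may be nonconvex in the state. Final constraints are admitted under a normality assumption, and the discrete states are confined to a large ball. For a scheme of order $r$ with positive weights, and for unsaturated controls, the nodal states, costates and controls of the global discrete minimizers converge with order $r$ in $L^1$ over a compact set of initial states. They also converge with order $r$ at almost every initial state, with a constant in weak $L^1$. An example shows that these estimates are sharp. For saturated controls they hold with order one.
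\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A direct method turns an optimal control problem into a nonlinear program, and one would like the minimizers of this program to be as accurate as the integrator used to build it. There are two obstacles. First, the optimality conditions of the program contain a scheme for the costate, which may be less accurate than the scheme chosen for the state. Second, minimizers are sensitive: where two of them compete, or where the second variation degenerates, a small discretization error can move them a long way.

The first obstacle is well understood. For Runge--Kutta methods it leads to additional order conditions \cite{Ha00,BL06}. It disappears when discretization and dualization commute, as they do for symplectic partitioned Runge--Kutta (spRK) methods \cite{OJM11}; see \cite{SS16,TL24} for the underlying geometry. The second obstacle is usually removed by assumption. In \cite{Ha00,DHV00,OJM11} the second variation along a given solution is coercive, and the estimates concern a nearby local minimizer of the program. Without coercivity there are estimates for the optimal \emph{value}, obtained through the Hamilton--Jacobi equation \cite{FF94,SaSz06,KLSST15,BC25}. Conjugate point theory shows that, in smooth Bolza problems, degenerate or multiple minimizers arise only from a small set of initial states \cite{CF96,CS04}. However, the constants and the admissible step sizes in the local estimates deteriorate near that set, so this gives no bound on the mean error for a given step size.

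Campos, Ober-Bl\"obaum and Tr\'elat \cite{COT15} studied global minimizers without a second-order sufficient condition, for spRK methods and for the symplectic Galerkin (sG) methods. For a free final state and a unique optimal solution, their Theorem~4.1 gives convergence of the states and weak convergence of the controls, with no rate. Their Theorem~5.2 is the commutation property of the sG methods for unsaturated controls. They leave the convergence of the costates, final constraints and saturated controls for future work, and expect the last two to call for conjugate point theory. The present paper makes two contributions.
\begin{enumerate}
\item Under hypotheses (H1)--(H5) below, we prove uniform subsequential convergence of states, costates and controls at every initial state. Uniqueness is not assumed, convex control constraints may be active, and final constraints are allowed under a normality condition.
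\item Under the same hypotheses we obtain the rate, which is our main result. Let $e_h(a)$ be the largest nodal distance, in state, costate and control, between a global minimizer of the discrete problem and one of the continuous problem with initial state $a$. For a scheme of order $r$ with positive weights, and for unsaturated optimal controls,
\[
\int_K e_h(a)\,\mathrm da\le Mh^r \qquad\text{and}\qquad e_h(a)\le\kappa(a)\,h^r ,
\]
where $K$ is a compact set of initial states and $\kappa$ is in weak $L^1(K)$. The threshold on $h$ does not depend on $a$. With saturation, $h^r$ is replaced by $h$.
\end{enumerate}
Both are contained in Theorem~\ref{thm:main}. Example~\ref{ex:sharp} shows that the passage to the mean is necessary: at a prescribed initial state there may be no algebraic rate, even if the minimizer is unique.

Some of our hypotheses are not listed in \cite[Theorem~4.1]{COT15}. The data are smooth, the velocity Hessian of the Lagrangian is positive definite, and the cost has at most quadratic growth in the control. The cost is convex in the control, as is needed for the lower semicontinuity used in that paper, and we assume the Legendre condition of its Theorem~5.2. We also confine the discrete states to a ball, in place of the unique solvability of the scheme used there (Remark~\ref{rem:R}).

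The proof bounds $e_h(a)$ by a finite difference Laplacian of the value function, whose integral is controlled by semiconcavity. Two ideas have clear antecedents. Semiconcavity in the absence of abnormal minimizers is known from \cite{CR08}. In online learning, global minimizers of a finite-dimensional function with a random linear term are known to be stable in expectation under Lipschitz perturbations \cite{AGH19,SN20}. In our setting the initial state plays the part of the random term, and the commutation property supplies a perturbation with Lipschitz constant $O(h^r)$.

Section~\ref{sec:ocp} states the problem and the hypotheses. Section~\ref{sec:disc} introduces the schemes and the discrete problem, and Section~\ref{sec:comm} gives the form of the commutation property that we need. Section~\ref{sec:conv} contains the main theorem, its proof and the example. Section~\ref{sec:concl} lists what remains open.

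\section{Optimal control for mechanical systems}\label{sec:ocp}

\subsection{Lagrangian dynamics}
The configuration space is $\R^n$ and all given functions are of class $C^\infty$. The system has a Lagrangian $L(q,\dot q)$ and a force $F(q,\dot q,u)$, with $u$ in a nonempty closed convex set $U\subset\R^m$. We assume:
\begin{enumerate}
\item[(H1)] $\partial^2L/\partial\dot q^2$ is positive definite and the Legendre transform is a diffeomorphism of $\R^{2n}$;
\item[(H2)] $F$ is affine in $u$.
\end{enumerate}
In the variables $x=(q,p)$, $p=\partial L/\partial\dot q$, the forced Euler--Lagrange equations become the \emph{state system}
\begin{equation}\label{eq:state}
\dot q=f(x),\qquad \dot p=g(x,u)=g_0(x)+g_1(x)u ,
\end{equation}
or $\dot x=\cF(x,u)$ for short. The matrix $f_p=\partial f/\partial p$ is symmetric and positive definite.

\subsection{Optimal control problem}
Let $\Phi\colon\R^{2n}\to\R$ be bounded from below, and let $G\colon\R^{2n}\to\R^l$. The case $l=0$ is that of a free final state.

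\begin{problem}[$(OCP)(a)$]
Minimize $I+\Phi(x(T))$, where $I=\int_0^TC(x,u)\dt$, over $u\in L^2([0,T],U)$, subject to \eqref{eq:state}, $x(0)=a$ and $G(x(T))=0$.
\end{problem}

The infimum is denoted by $V(a)$, and a \emph{solution} always means a global minimizer. For a costate $\xi=(\lambda,\psi)$ and a number $\rho\ge0$, the Hamiltonian and the adjoint equation are
\begin{equation}\label{eq:adj}
\cH(x,\xi,u)=\rho\,C(x,u)+\lambda\cdot f(x)+\psi\cdot g(x,u),\qquad \dot\xi=-\nabla_x\cH(x,\xi,u).
\end{equation}
We fix a compact set $K\subset\R^{2n}$ of initial states and a radius $R$, and assume:
\begin{enumerate}
\item[(H3)] $C$ is convex in $u$, $C\ge\alpha|u|^2-\beta$ for some $\alpha>0$ and $\beta$, and $|C|+|\nabla_xC|=O(1+|u|^2)$ locally uniformly in $x$.
\item[(H4)] For each $a\in K$, $(OCP)(a)$ has a solution. Every such solution stays in $\{|x|<R\}$ and satisfies the Legendre condition: the eigenvalues of $\nabla^2_uC(x(t),u(t))$ have a positive essential infimum.
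\item[(H5)] For every such solution and every $\nu\in\R^l\setminus\{0\}$, the solution of \eqref{eq:adj} with $\rho=0$ and $\xi(T)=DG(x(T))^T\nu$ satisfies $g_1(x)^T\psi\ne0$ on a subset of positive measure of $\{t: u(t)\in\inte U\}$.
\end{enumerate}
Hypothesis (H5) is void if $l=0$. For $U=\R^m$ it says that there is no abnormal minimizer. It implies that $DG(x(T))$ is onto. No hypothesis concerns the second variation.

\begin{remark}
Suppose that $l=0$, that (H1)--(H3) hold and that $\nabla_u^2C>0$. Let $L$ be a kinetic energy with uniformly positive mass matrix minus a potential bounded from below, and let $|F|=O(1+|\dot q|+|u|)$. The energy balance bounds the trajectory in terms of $|a|$ and $\|u\|_{L^2}$. Solutions then exist by the direct method, and their controls are bounded by \eqref{eq:pmp} below. So (H4) and (H5) hold for every compact $K$ when $R$ is large.
\end{remark}

We use the following multiplier rule \cite[Theorem~6.1.1]{Cl83}. Let $\bar u$ be a local minimizer of a $C^1$ function $J$ on a closed convex subset of a Hilbert space, under a $C^1$ constraint $E=0$ with values in $\R^l$. Then there is $(\rho,\nu)\neq0$, with $\rho\ge0$, such that $D(\rho J+\nu\cdot E)(\bar u)(u-\bar u)\ge0$ for all $u$ in the convex set. By (H2) and (H3), the cost and the final state are $C^1$ functions of $u\in L^2$, and $\cH$ is convex in $u$. Hence every solution has a costate satisfying \eqref{eq:adj} and
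\begin{equation}\label{eq:pmp}
\xi(T)=\rho\nabla\Phi(x(T))+DG(x(T))^T\nu,\qquad \cH(x,\xi,u)=\min_{v\in U}\cH(x,\xi,v)\quad\text{a.e.}
\end{equation}
For $a\in K$, (H5) gives $\rho>0$ and shows that the costate normalized by $\rho=1$ is unique. The \emph{terminal datum} $(x(T),\xi(T))$ of the solution then belongs to
\[
\cL=\{(x,\nabla\Phi(x)+DG(x)^T\nu):\ G(x)=0,\ \nu\in\R^l\}.
\]

By (H3), the minimizers of $v\mapsto C(x,v)+\psi\cdot g_1(x)v$ on $U$ exist, are locally bounded and have a closed graph over $(x,\psi)$. Let $\cO$ be the set of $(x,\psi)$ for which $\nabla^2_uC>0$ at some minimizer. By convexity that minimizer is the only one; we call it $\fu(x,\psi)$. It follows that $\cO$ is open and that $\fu$ is continuous. Adding the variational inequalities at two nearby points shows that $\fu$ is locally Lipschitz. By the implicit function theorem it is smooth where $\fu\in\inte U$. The closed graph and (H4) also give the following fact.
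\begin{enumerate}
\item[(F)] Let $(x,u)$ be a solution with $x(0)\in K$. Let $\psi$ be continuous and such that $u(t)$ is a minimizer for $(x(t),\psi(t))$, for almost every $t$. Then $(x(t),\psi(t))\in\cO$ for all $t$, and $u=\fu(x,\psi)$.
\end{enumerate}
In particular, optimal controls are continuous. Substituting $\rho=1$ and $u=\fu(x,\psi)$ in \eqref{eq:state} and \eqref{eq:adj} gives the \emph{extremal system}. It is locally Lipschitz on the domain $\{(x,\psi)\in\cO\}$.

\section{Discretization}\label{sec:disc}

We write $\lesssim$ and $O(\cdot)$ for bounds whose constants do not depend on the step $h=T/N$, and put $t_k=kh$.

\subsection{Galerkin variational integrators}
Fix nodes $0\le c_1<\dots<c_s\le1$ whose interpolatory quadrature weights $b_i$ are positive, and a degree $1\le d\le s$. Consider a partitioned system $\dot y=A(y,\eta)$, $\dot\eta=B(y,\eta)$, with position $y$ and momentum $\eta$, and write $z=(y,\eta)$. A step from $z_k$ to $z_{k+1}$ consists of stages $Z_i=(Y_i,E_i)$ and a polynomial $\cY$ of degree at most $d$ such that
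\begin{subequations}\label{eq:scheme}
\begin{gather}
\cY(0)=y_k,\qquad \cY(1)=y_{k+1},\qquad \cY(c_i)=Y_i,\qquad \cY'(c_i)=hA_i,\label{eq:schemea}\\
\eta_{k+1}\cdot w(1)-\eta_k\cdot w(0)=\sum_{i}b_i\bigl(E_i\cdot w'(c_i)+hB_i\cdot w(c_i)\bigr)\label{eq:schemeb}
\end{gather}
\end{subequations}
for all polynomials $w$ of degree at most $d$. Here $A_i=A(Z_i)$ and $B_i=B(Z_i)$.

For the state system we take $(y,\eta)=(q,p)$, with stages $X_i=(Q_i,P_i)$ and one control $U_i$ per stage. Then \eqref{eq:scheme} is the discrete Lagrange--d'Alembert principle. The choice $d=s$ gives the spRK method and $d=s-1$ gives the sG method of \cite{COT15}. For the adjoint equation the position is $\psi$ and the momentum is $\lambda$, with stages $\Xi_i=(\Gamma_i,\chi_i)$ for $(\lambda,\psi)$. For the extremal system $y=(q,\psi)$ and $\eta=(p,\lambda)$.

Equip arrays of stage values with the product $\langle v,w\rangle=\sum_ib_iv_i\cdot w_i$. Let $\Pi$ be the orthogonal projection onto the nodal values of polynomials of degree less than $d$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Condition \eqref{eq:schemea} requires $\Pi^\perp A=0$ and expresses $Y_i-y_k$ linearly in $hA$. In \eqref{eq:schemeb}, the test functions with $w(1)=0$ express $\Pi E-\eta_k\one$ linearly in $hB$, and the constants give $\eta_{k+1}$. So \eqref{eq:scheme} is equivalent to
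\begin{equation}\label{eq:T}
\cT(Z):=\bigl(Y,\ \Pi E+\Pi^\perp A(Z)\bigr)=z_k\one+h\,\mathsf M(A,B),\qquad z_{k+1}=z_k+h\sum_ib_i(A_i,B_i),
\end{equation}
where $\mathsf M$ is a constant matrix whose second component takes values in the range of $\Pi$. With another such matrix, $z_k\one$ may be replaced by $z_{k+1}\one$. Note that $\cT(z\one)=z\one$.

Put $\omega_k=1+\max_i|U_i^k|$ for the state system and $\omega_k=1$ for the extremal system. The symbol $\Delta$ denotes the difference between two objects of the same kind.

\begin{lemma}\label{lem:step}
Consider the state system or the extremal system, and a compact subset $\mathcal B$ of its domain. The following holds when $h\omega_k$ is small enough.
\begin{enumerate}
\item[(a)] Given $z_k\in\mathcal B$, or given $z_{k+1}\in\mathcal B$, there is a step with $|Z_i-z_k|+|z_{k+1}-z_k|\lesssim h\omega_k$. Any step with these data and with stages in $\mathcal B$ coincides with it. For the state system, the step depends smoothly on the data and the controls.
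\item[(b)] Two such steps with bounded controls satisfy
\[
\max_i|\Delta Z_i|+h^{-1}|\Delta z_{k+1}-\Delta z_k|\lesssim\min\{|\Delta z_k|,|\Delta z_{k+1}|\}+\max_i|\Delta U_i^k| ,
\]
where the last term is absent for the extremal system.
\end{enumerate}
\end{lemma}

\begin{proof}
If the matrices $H_i$ are positive definite, then
\begin{equation}\label{eq:inv}
\Pi\pm\Pi^\perp\diag(H_i)\quad\text{is invertible.}
\end{equation}
Indeed, a vector $v$ in the kernel satisfies $\Pi v=0$ and $\Pi^\perp Hv=0$, so that $\langle v,Hv\rangle=0$. Apply this to $f_p$ and to its averages along segments. For the state system, $\cT$ is then an injective local diffeomorphism.

For the extremal system, $\nabla_p\cH$ is the sum of $f_p\lambda$ and a locally Lipschitz function of $(x,\psi)$. So $\cT$ is inverted by first recovering $X$ and $\chi$, and then solving a linear system of type \eqref{eq:inv} for $\Gamma$.

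In both cases $\cT$ is a homeomorphism onto an open set and is bi-Lipschitz on compact sets. The term $h\mathsf M(A,B)$ has size and Lipschitz constant $O(h\omega_k)$. The contraction principle and the implicit function theorem give (a). Subtracting two copies of \eqref{eq:T} gives (b).
\end{proof}

\subsection{Order of the schemes}
We say that the scheme has \emph{order $r$} if its local error is $O(h^{r+1})$, locally uniformly, for every smooth partitioned system with $\partial_\eta A$ invertible. The step meant here is the one close to $z_k$. It exists because $\partial_\eta A(z_k)$ commutes with $\Pi$, so that $\cT$ is a local diffeomorphism at $z_k\one$. By \eqref{eq:T}, every scheme has order at least one. The Lobatto spRK method has order $2s-2$ \cite[Section~II.2]{HLW06}.

The next statement gives $r=2s$ for the Gauss spRK method, and $r=2s-2$ for the sG method with Gauss, Radau or Lobatto nodes. For unforced systems whose critical curves minimize the action it is contained in \cite{OV21}. That assumption fails for the extremal system, so we adapt the classical superconvergence argument for collocation methods \cite[Section~II.1]{HLW06}.

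\begin{proposition}\label{prop:order}
If the quadrature is exact up to degree $2d-1$, the scheme has order $2d$.
\end{proposition}

\begin{proof}
Rescale $\cY$ to $[0,h]$ and let $z(t)$ be the exact solution. The values and derivatives of any pair of polynomials of degree at most $d$ satisfy the linear relations \eqref{eq:scheme} exactly. By Taylor's formula, the values $z(c_ih)$ therefore satisfy the stage equation \eqref{eq:T} up to $O(h^d)$, and $Z_i=z(c_ih)+O(h^d)$. The difference between $\dot\cY$ and the Taylor polynomial of $\dot y$ of degree $d-1$ has degree less than $s$ and is $O(h^d)$ at the $s$ nodes. Hence all derivatives of $\cY$ are bounded, and $\dot\cY(0)=\dot y(0)+O(h^d)$.

Define $\mathcal E(t)$ near $\eta_0$ by $A(\cY,\mathcal E)=\dot\cY$. It has bounded derivatives and $\mathcal E(c_ih)=E_i$. Put
\[
j_0=\mathcal E(0)-\eta_0=O(h^d),\qquad j_1=\eta_1-\mathcal E(h),\qquad \delta=\dot{\mathcal E}-B(\cY,\mathcal E).
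\]
For a function $w$ with bounded derivatives, let
\begin{align*}
\mathcal D(w)&=j_0\cdot w(0)+\int_0^h\delta\cdot w\dt+j_1\cdot w(h)\\
&=\eta_1\cdot w(h)-\eta_0\cdot w(0)-\int_0^h\bigl(\mathcal E\cdot\dot w+B(\cY,\mathcal E)\cdot w\bigr)\dt .
\end{align*}
Let $w_*$ interpolate $w$ at the $d+1$ Lobatto points of $[0,h]$. By \eqref{eq:schemeb}, $\mathcal D(w_*)$ is a quadrature error, so it is $O(h^{2d+1})$. Moreover $\mathcal D(w-w_*)=\int_0^h\delta\cdot(w-w_*)\dt=O(h^{2d+1})$, because the integrand vanishes at the nodes of the Lobatto rule, which is exact up to degree $2d-1$. Thus $\mathcal D(w)=O(h^{2d+1})$.

Finally, let $\varphi_t$ be the exact flow and $\mathsf W(t)=\partial_\eta\varphi_{h-t}(\cY(t),\mathcal E(t))$. Since $D^2\varphi_h=O(h)$, nonlinear variation of constants gives
\[
z_1-\varphi_h(z_0)=\mathsf W(0)j_0+\int_0^h\mathsf W\delta\dt+\mathsf W(h)j_1+O(h|j_0|^2).
\]
Apply the bound on $\mathcal D$ to the rows of $\mathsf W$.
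\end{proof}

\subsection{Discrete optimal control problem}

\begin{problem}[$(OCP)_h(a)$]
Minimize $I+\Phi(x_N)$, where $I=h\sum_{k,i}b_iC(X_i^k,U_i^k)$, subject to the scheme \eqref{eq:scheme} for \eqref{eq:state} and to
\[
x_0=a,\qquad G(x_N)=0,\qquad U_i^k\in U,\qquad |x_k|\le R,\qquad |X_i^k|\le R .
\]
\end{problem}

The infimum is denoted by $V_h(a)$. We divide $[t_k,t_{k+1}]$ into consecutive intervals of lengths $b_1h,\dots,b_sh$ and regard stage values as step functions $X$, $u$, $\Xi$. Quadrature sums then become integrals. We let $h=0$ stand for the continuous problem, with $X=x$, $\Xi=\xi$, and with the indices $0$ and $N$ meaning $t=0$ and $t=T$.

Consider bounded discrete trajectories whose controls are bounded in $L^2$. Since $b_i>0$, Lemma~\ref{lem:step} applies for small $h$, and
\begin{equation}\label{eq:L2}
\sum_kh\omega_k^2\lesssim1,\qquad h\omega_k\lesssim\sqrt h,\qquad X(t)=x_0+\int_0^t\cF(X,u)\,\mathrm dt'+O(\sqrt h).
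\end{equation}

\begin{remark}\label{rem:R}
The bound $R$ discards distant roots of the implicit equations. For example, the midpoint rule for $\ddot q=q^3$, started at rest at the origin, has the stage values $0$ and $\pm2/h$.

The bound can be omitted if two conditions hold: the scheme is uniquely solvable for each control, as is used in \cite{COT15}, and exact trajectories from $K$ with controls bounded in $L^2$ exist and are uniformly bounded. Indeed, a discrete trajectory of bounded cost is then the one produced by Lemma~\ref{lem:step}(a). By \eqref{eq:L2} and Gronwall's lemma it stays within $O(\sqrt h)$ of the exact trajectory with the same control, hence in a fixed ball.
\end{remark}

\section{Commutation of discretization and dualization}\label{sec:comm}

Given a discrete trajectory, a number $\rho\ge0$ and a vector $\xi_N$, a \emph{discrete costate} is a solution of the scheme \eqref{eq:scheme} for \eqref{eq:adj}, with the coefficients evaluated at $(X_i^k,U_i^k)$. At first the controls are bounded only in $L^2$. For $d<s$ the stages $\Gamma_i^k$ then need not be close to $\lambda_k$, and some care is required.

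\begin{lemma}\label{lem:adj}
Consider bounded trajectories with controls bounded in $L^2$. For small $h$ the discrete costate exists, is unique, and satisfies
\[
|\xi_k|+|\chi_i^k|\lesssim\rho+|\xi_N|,\qquad |\Gamma_i^k|\lesssim\omega_k^2(\rho+|\xi_N|).
\]
Suppose that, along a sequence, $h\to0$, $\rho\to0$, $\xi_N$ converges, $X$ tends uniformly to a continuous $\bar x$, and $u$ tends weakly to $\bar u$. Then $\chi\to\bar\psi$ uniformly, where $(\bar\lambda,\bar\psi)$ solves \eqref{eq:adj} along $(\bar x,\bar u)$ with $\rho=0$ and the limiting final value. The value $h=0$ is allowed in the sequence.
\end{lemma}

\begin{proof}
Consider one step and put $\omega=\omega_k$ and $D=\max_i|\nabla_x\cH_i|$. The backward form of \eqref{eq:T} gives
\begin{equation}\label{eq:back}
\chi=\psi_{k+1}\one+O(hD),\qquad \Pi\Gamma=\lambda_{k+1}\one+O(hD),\qquad \Pi^\perp\bigl(f_p\Gamma+\rho\nabla_pC+g_p^T\chi\bigr)=0 .
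\end{equation}
By \eqref{eq:inv} and (H3),
\[
|\Gamma|\lesssim|\lambda_{k+1}|+hD+\rho\omega^2+\omega|\chi|,\qquad D\lesssim\rho\omega^2+|\Gamma|+\omega|\chi| .
\]
Since $h\omega\lesssim\sqrt h$, the terms containing $hD$ can be absorbed, and we get
\[
D+|\Gamma|\lesssim\rho\omega^2+\omega|\xi_{k+1}| .
\]
This a priori bound shows that the square linear system for the stages is uniquely solvable. It also gives $|\xi_k-\xi_{k+1}|\lesssim\rho h\omega^2+h\omega|\xi_{k+1}|$. The stated bounds follow from \eqref{eq:L2} and Gronwall's lemma.

For the second claim we replace the stages by $\xi_{k+1}$ in
\[
\xi_k=\xi_{k+1}+h\sum_ib_i\bigl(\rho\nabla_xC_i+f_x(X_i)^T\Gamma_i+g_x(X_i,U_i)^T\chi_i\bigr).
\]
The first term in the sum contributes $O(\rho h\omega^2)$. In the third term the replacement costs $O(h\omega\cdot hD)$. In the second we use $f_x(X_i)=f_x(x_k)+O(h\omega)$ and $\sum_ib_i\Gamma_i=\lambda_{k+1}+O(hD)$, the latter by \eqref{eq:back}. The cost is $O(h^2D+h^2\omega^3)$. The total error is thus $O((\rho+\sqrt h)h\omega^2)$. Summing over $k$, the step function $\hat\xi$ equal to $\xi_{k+1}$ on $(t_k,t_{k+1}]$ satisfies
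\[
\hat\xi(t)=\xi_N+\int_t^T\cF_x(X,u)^T\hat\xi\,\mathrm dt'+O(\rho+\sqrt h).
\]
For $h=0$ this is immediate. The integrands are bounded in $L^2$, so the Arzel\`a--Ascoli theorem gives uniformly convergent subsequences. As $\cF_x$ is affine in $u$, every limit solves the limiting linear equation, whose solution is unique. Finally, $|\chi-\psi_{k+1}|\lesssim hD\lesssim\rho+\sqrt h$.
\end{proof}

The next proposition extends the commutation results of \cite{OJM11,COT15} to constraints and to all degrees $d$. We prove it through a discrete product rule, in the spirit of \cite{SS16}.

\begin{proposition}\label{prop:comm}
Let $(X,u)$ be a trajectory with costate $\xi$, and let $(X+\Delta X,u+\Delta u)$ be another trajectory with the same $h\ge0$. If the states, the controls, the costate with its stages, and $\rho$ are bounded, then
\begin{equation}\label{eq:id}
\rho\,\Delta I+\xi_N\cdot\Delta x_N-\xi_0\cdot\Delta x_0=\int_0^T\nabla_u\cH(X,\Xi,u)\cdot\Delta u\dt+O\bigl(\|\Delta X\|_\infty^2+\|\Delta u\|_\infty^2\bigr).
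\end{equation}
Consider solutions of $(OCP)_h(a)$ with controls bounded in $L^2$, for which the bound $R$ is inactive. For small $h$ they have multipliers $(\rho,\nu)\ne0$, $\rho\ge0$, and for any multipliers the discrete costate satisfies
\begin{equation}\label{eq:dpmp}
\xi_N=\rho\nabla\Phi(x_N)+DG(x_N)^T\nu,\qquad \cH(X_i^k,\Xi_i^k,U_i^k)=\min_{v\in U}\cH(X_i^k,\Xi_i^k,v).
\end{equation}
\end{proposition}

\begin{proof}
Test \eqref{eq:schemeb} for $\lambda$ with the polynomial of $\Delta q$. Test the difference of the two equations \eqref{eq:schemeb} for $p$ with the polynomial of $\psi$. Adding the results gives
\[
\xi_{k+1}\cdot\Delta x_{k+1}-\xi_k\cdot\Delta x_k=h\sum_ib_i\bigl(\Xi_i\cdot\Delta\cF_i-\nabla_x\cH_i\cdot\Delta X_i\bigr).
\]
For $h=0$ the analogue is the ordinary product rule. Sum over $k$, add $\rho\Delta I$ and expand $\cH$ by Taylor's formula. This proves \eqref{eq:id}.

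Near a discrete solution, the states are smooth functions of the controls by Lemma~\ref{lem:step}, so the multiplier rule applies. With $\xi_N$ as in \eqref{eq:dpmp}, formula \eqref{eq:id} shows that the gradient of $\rho(I+\Phi)+\nu\cdot G$ with respect to $U_i^k$ is $hb_i\nabla_u\cH_i^k$. Since $b_i>0$ and $\cH$ is convex in $u$, the minimum condition follows.
\end{proof}

\section{Analysis of convergence of the primal and dual variables}\label{sec:conv}

As in \cite{Ha00}, the control at a node is recovered from the minimum condition: $u_k=\fu(x_k,\psi_k)$. For $a\in K$ we define
\[
e_h(a)=\sup\ \max_{0\le k\le N}\bigl(|x_k-x(t_k)|+|\xi_k-\xi(t_k)|+|u_k-u(t_k)|\bigr).
\]
The supremum runs over \emph{all} solutions of $(OCP)(a)$ and \emph{all} solutions of $(OCP)_h(a)$, with their costates normalized by $\rho=1$. We shall bound $e_h$ by a continuous function, so its integrals may be read as upper integrals. We also use the finite difference Laplacian
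\[
D^2_\tau v(a)=\tau^{-2}\sum_{j=1}^{2n}\bigl(v(a+\tau\mathbf e_j)-2v(a)+v(a-\tau\mathbf e_j)\bigr).
\]

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H5)}, and let the scheme \eqref{eq:scheme} have positive weights and order $r$. Put $\gamma=r$ if every optimal control with initial state in $K$ takes all its values in $\inte U$, and $\gamma=1$ otherwise.

There are $h_0,M,M'>0$ such that, for $h\le h_0$ and $a\in K$, the problem $(OCP)_h(a)$ has solutions, the bound $R$ is inactive for them, all their multipliers have $\rho>0$, and the controls $u_k$ are defined. Moreover:
\begin{enumerate}
\item[(i)] For every $a\in K$, each sequence of discrete solutions with $h\to0$ has a subsequence whose states, normalized costates and stage controls converge uniformly to those of a solution of $(OCP)(a)$.
\item[(ii)] $|V_h(a)-V(a)|\le Mh^\gamma$ for every $a\in K$.
\item[(iii)] $e_h(a)\le Mh^\gamma\bigl(1+|D^2_\tau V(a)|\bigr)$ for every $a\in K$, where $\tau=M'h^\gamma$.
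\item[(iv)] $\|e_h\|_{L^1(K)}\le Mh^\gamma$, and more generally $\|e_h\|_{L^\mu(K)}\le Mh^{\gamma/\mu}$ for $1\le\mu<\infty$.
\item[(v)] There is a function $\kappa\colon K\to(0,\infty]$, independent of $h$, such that $e_h\le\kappa h^\gamma$ on $K$ and $|\{\kappa>t\}|\le M/t$ for all $t>0$.
\end{enumerate}
\end{theorem}

In the rest of this section $\eps=h^\gamma$.

\subsection{Shooting from the final time}
Let $\bar\zeta$ be the terminal datum of a solution starting in $K$. For $\zeta\in\R^{4n}$ near $\bar\zeta$ and for small $h\ge0$, we solve the extremal system backwards from $(x_N,\xi_N)=\zeta$. We do so exactly if $h=0$ and by the scheme if $h>0$. We call the result the \emph{$h$-extremal of $\zeta$}, and write
\[
a_h(\zeta)=x_0,\qquad \ell_h(\zeta)=\xi_0,\qquad S_h(\zeta)=I+\Phi(x_N).
\]

By \eqref{eq:T} and Lemma~\ref{lem:step}(a), the local error is $O(h^2)$, even though the system is only Lipschitz. Lemma~\ref{lem:step}(b) and Gronwall's lemma then show that the $h$-extremals exist, that they stay in a compact subset of the domain, and that their nodal error is $O(h)$. Their nodes, stages and controls are Lipschitz functions of $\zeta$, uniformly in $h$.

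In the unsaturated case the system is smooth near the extremal of $\bar\zeta$. Its matrix $\partial_\eta A$ is block triangular with diagonal blocks $\pm f_p$, so the nodal error is $O(h^r)$. The running cost is covered by the same estimates, since $I$ is the increment of $\eta_*$ when the equations $\dot y_*=\eta_*$, $\dot\eta_*=C$ are adjoined. In both cases, therefore,
\begin{equation}\label{eq:ivp}
\max_k\bigl|(x_k,\xi_k)-(x,\xi)(t_k)\bigr|+|S_h(\zeta)-S_0(\zeta)|\lesssim\eps ,
\end{equation}
where the $h$-extremal and the $0$-extremal have the same terminal datum $\zeta$.

\begin{lemma}\label{lem:support}
There are $\delta,M_0>0$, depending on $\bar\zeta$, with the following property. If $0\le h\le\delta$, $\zeta\in\cL$, $|\zeta-\bar\zeta|\le\delta$ and $|a'-a_h(\zeta)|\le\delta$, then
\[
V_h(a')\le S_h(\zeta)+\ell_h(\zeta)\cdot(a'-a_h(\zeta))+M_0|a'-a_h(\zeta)|^2 .
\]
\end{lemma}

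\begin{proof}
Let $(\bar x,\bar u)$ be the solution with terminal datum $\bar\zeta$. For $j=1,\dots,l$, let $\bar\xi^j$ be its costate for $\rho=0$ and $\bar\xi^j(T)=\nabla G_j(\bar x(T))$. By (H5), the functions $g_1(\bar x)^T\bar\psi^j$ are linearly independent on the relatively open set $\{t:\bar u(t)\in\inte U\}$. Choose a continuous weight $\vartheta\ge0$, compactly supported in that set, for which their Gram matrix is invertible. Put $v_j=\vartheta\,g_1(\bar x)^T\bar\psi^j$. If $h>0$, freeze $v_j$ at $t_k$ on the $k$-th step.

Let $(X,u)$ be the $h$-extremal of $\zeta$ and put $\Delta a=a'-a_h(\zeta)$. Consider the trajectory that starts at $a'$ with control $u+\sum_j\theta_jv_j$. For small $\delta$ and $\theta\in\R^l$, this control takes values in $U$. By Lemma~\ref{lem:step} and Gronwall's lemma, the trajectory exists, is continuous in $\theta$, and lies within $O(|\Delta a|+|\theta|)$ of $X$. In particular it stays in $\{|x|<R\}$. Call its final state $x_N'$.

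Apply \eqref{eq:id} to the costates $\xi^i$ along $(X,u)$ with $\rho=0$ and $\xi^i_N=\nabla G_i(x_N)$. Since $G(x_N)=0$, we obtain
\[
G(x_N')=\mathsf B\theta+O(|\Delta a|+|\theta|^2),\qquad \mathsf B_{ij}=\int_0^T\chi^i\cdot g_1(X)v_j\dt .
\]
By Lemma~\ref{lem:adj}, $\mathsf B$ tends to the Gram matrix as $(h,\zeta)\to(0,\bar\zeta)$. Brouwer's theorem, applied to $\theta\mapsto\theta-\mathsf B^{-1}G(x_N')$, gives $\theta=O(|\Delta a|)$ with $G(x_N')=0$. If $l=0$, no correction is needed.

Now apply \eqref{eq:id} to the costate of the $h$-extremal, with $\rho=1$. The integral vanishes, because the control was changed only where it is interior, and there $\nabla_u\cH=0$. Next, $\xi_N=\nabla\Phi+DG^T\nu$, and $\nu$ is bounded because $DG(\bar x(T))$ is onto. Hence
\[
\xi_N\cdot\Delta x_N=\Delta\Phi+\nu\cdot\Delta G+O(|\Delta a|^2)=\Delta\Phi+O(|\Delta a|^2).
\]
The cost of the new admissible trajectory is therefore $S_h(\zeta)+\ell_h(\zeta)\cdot\Delta a+O(|\Delta a|^2)$.
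\end{proof}

\subsection{Compactness}

\begin{lemma}\label{lem:compact}
Let $h_j\to0$, with $h_j=0$ allowed, and let $a_j\to a$ in $K$. For large $j$, $(OCP)_{h_j}(a_j)$ has solutions. Any sequence of solutions has a subsequence for which the bound $R$ is inactive. Given any multipliers for it, there is a further subsequence along which $\rho>0$ and the normalized solutions are the $h_j$-extremals of points $\zeta_j\in\cL$. These points converge to the terminal datum of a solution of $(OCP)(a)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:support} at the terminal datum of some solution of $(OCP)(a)$, with $a'=a_j$. This shows that the problems are feasible for large $j$ and that $\limsup V_{h_j}(a_j)\le V(a)$. Solutions $(X_j,u_j)$ exist, by (H4) if $h_j=0$, and by coercivity in finite dimension if $h_j>0$. Their controls are bounded in $L^2$.

By \eqref{eq:L2} and the Arzel\`a--Ascoli theorem, we may assume that $X_j\to x$ uniformly and that $u_j\rightharpoonup u$. By (H2) and the convexity of $U$, the pair $(x,u)$ is admissible for $(OCP)(a)$. By (H3), $\int|C(X_j,u_j)-C(x,u_j)|\dt\to0$, and so convexity gives
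\begin{equation}\label{eq:lsc}
\int_{\mathcal I}C(x,u)\dt\le\liminf_j\int_{\mathcal I}C(X_j,u_j)\dt\qquad\text{for every interval }\mathcal I\subset[0,T].
\end{equation}
Thus $(x,u)$ solves $(OCP)(a)$. By (H4), the bound $R$ is inactive for large $j$.

Take multipliers as in \eqref{eq:pmp} or \eqref{eq:dpmp}, scaled so that $\rho_j+|\nu_j|=1$. We may assume that they converge to $(\rho,\nu)$. We make one observation. Suppose that $\chi_j\to\psi$ uniformly. Integrate the minimum condition over $\mathcal I$, against a fixed $v\in U$, and pass to the limit using \eqref{eq:lsc}. Letting $\mathcal I$ shrink and $v$ run through a countable dense set, we find that
\begin{equation}\label{eq:limmin}
u(t)\ \text{ minimizes }\ v\mapsto\rho\,C(x(t),v)+\psi(t)\cdot g_1(x(t))v\ \text{ on $U$, for a.e. }t.
\end{equation}

If $\rho=0$, then $|\nu|=1$ and Lemma~\ref{lem:adj} provides the uniform convergence. In that case \eqref{eq:limmin} gives $g_1(x)^T\psi=0$ almost everywhere on $\{u\in\inte U\}$, which contradicts (H5). So $\rho>0$, and we rescale to $\rho_j=1$ with $\nu_j$ bounded.

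By Lemma~\ref{lem:adj}, the $\chi_j$ are bounded. The minimum condition and (H3) then bound $u_j$ in $L^\infty$, and Lemma~\ref{lem:adj} bounds the stages $\Gamma$. The increments of the costates are therefore $O(h_j)$. Along a subsequence, the nodal costates converge uniformly to a continuous $\xi=(\lambda,\psi)$, and $\chi_j\to\psi$. By \eqref{eq:limmin} and (F), $(x,\psi)$ stays in $\cO$ and $u=\fu(x,\psi)$.

For large $j$, the nodes and stages thus lie in a fixed compact subset of the domain of the extremal system, and $u_j=\fu(X_j,\chi_j)$. They solve the scheme for that system. By Lemma~\ref{lem:step}(a), $\Xi_j\to\xi$ uniformly, and passing to the limit in \eqref{eq:T} shows that $(x,\xi)$ is an exact extremal with terminal datum in $\cL$. The uniqueness in Lemma~\ref{lem:step}(a) identifies the $j$-th solution with the $h_j$-extremal of its terminal datum.
\end{proof}

Let $\cZ$ be the set of terminal data of all solutions starting in $K$. Lemma~\ref{lem:compact} with $h_j=0$ shows that $\cZ$ is compact. By a finite covering there is a closed $\sigma$-neighborhood $\cN$ of $\cZ$ on which the Lipschitz bounds, \eqref{eq:ivp} and Lemma~\ref{lem:support} hold with uniform constants.

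Arguing by contradiction, Lemma~\ref{lem:compact} also yields $h_0>0$ with the following property. For $h\le h_0$ and $a\in K$, discrete solutions exist, the bound $R$ is inactive, all multipliers have $\rho>0$, and each normalized solution is the $h$-extremal of a point of $\cN\cap\cL$. Together with \eqref{eq:ivp} and Lemma~\ref{lem:step}(a), this proves the first assertions of Theorem~\ref{thm:main} and part (i).

\subsection{The error estimates}
We compare the two costs through the function
\[
\phi_h=S_h-S_0-\ell_0\cdot(a_h-a_0)\qquad\text{on }\cN .
\]
By \eqref{eq:ivp}, $|\phi_h|\lesssim\eps$. The commutation property makes the Lipschitz constant of $\phi_h$ equally small, even when the extremals are not differentiable in $\zeta$.

\begin{lemma}\label{lem:phi}
For $\zeta\in\cZ$ and $\zeta'\in\cN$ we have $|\phi_h(\zeta')-\phi_h(\zeta)|\lesssim\eps|\zeta'-\zeta|$.
\end{lemma}

\begin{proof}
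Take any two points $\zeta_1,\zeta_2\in\cN$ and apply \eqref{eq:id} to their $h$-extremals. The minimum conditions along both extremals give, pointwise in time,
\[
0\le\nabla_u\cH|_1\cdot\Delta u\le(\nabla_u\cH|_1-\nabla_u\cH|_2)\cdot\Delta u\lesssim|\Delta\zeta|^2 .
\]
Therefore
\[
\Delta S_h=\Delta\Phi-\xi_N\cdot\Delta x_N+\ell_h(\zeta_1)\cdot\Delta a_h+O(|\Delta\zeta|^2).
\]
The same holds for $h=0$, and the first two terms on the right do not depend on $h$. Subtracting, we find
\[
\Delta\phi_h=(\ell_h-\ell_0)(\zeta_1)\cdot\Delta a_h-(a_h-a_0)(\zeta_2)\cdot\Delta\ell_0+O(|\Delta\zeta|^2)
=O\bigl(\eps|\Delta\zeta|+|\Delta\zeta|^2\bigr).
\]
If $|\zeta'-\zeta|\le\sigma$, the segment between these points lies in $\cN$. Subdividing it finely removes the quadratic term. If $|\zeta'-\zeta|>\sigma$, use $|\phi_h|\lesssim\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts {\rm(ii)--(v)}]
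For $\zeta\in\cN\cap\cL$, consider the paraboloid
\[
\cP_\zeta(a')=S_0(\zeta)+\ell_0(\zeta)\cdot(a'-a_0(\zeta))+M_0|a'-a_0(\zeta)|^2 .
\]
By Lemma~\ref{lem:support}, $\cP_\zeta\ge V$ within distance $\delta$ of $a_0(\zeta)$. Since $V$ is bounded on $K$, we may enlarge $M_0$ so that $\cP_\zeta\ge V$ on $K$ as well. Put
\[
W=\inf_{\zeta\in\cN\cap\cL}\cP_\zeta,\qquad \Omega(a')=M_0|a'|^2-W(a').
\]
Then $W=V$ on $K$. The function $\Omega$ is a supremum of affine functions with bounded coefficients, so it is convex and Lipschitz on $\R^{2n}$. Neither function depends on $h$.

Fix $a\in K$. Let $\zeta\in\cZ$ be the terminal datum of any continuous solution, and let $\zeta'\in\cN\cap\cL$ be that of any discrete solution. Thus
\[
a_0(\zeta)=a_h(\zeta')=a,\qquad S_0(\zeta)=V(a),\qquad S_h(\zeta')=V_h(a).
\]
We decrease $h_0$ when necessary, independently of $a$.

\emph{Step 1: the values.} Lemma~\ref{lem:support} at $\zeta$ and \eqref{eq:ivp} give
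\[
V_h(a)\le S_h(\zeta)+\ell_h(\zeta)\cdot(a_0-a_h)(\zeta)+O(\eps^2)=V(a)+\phi_h(\zeta)+O(\eps^2).
\]
By the definition of $\phi_h$ we also have
\[
V(a)\le\cP_{\zeta'}(a)=V_h(a)-\phi_h(\zeta')+O(\eps^2).
\]
These two relations prove (ii). Combined with Lemma~\ref{lem:phi}, they yield
\begin{equation}\label{eq:gap}
\cP_{\zeta'}(a)-V(a)\le\phi_h(\zeta)-\phi_h(\zeta')+O(\eps^2)\lesssim\eps\bigl(|\zeta-\zeta'|+\eps\bigr).
\end{equation}

\emph{Step 2: the slopes.} Put $\varpi=\nabla\cP_{\zeta'}(a)-\nabla\cP_\zeta(a)$. Since $a_0(\zeta')=a+O(\eps)$, we have $\varpi=\ell_0(\zeta')-\ell_0(\zeta)+O(\eps)$. The initial data of the exact extremals of $\zeta$ and $\zeta'$ thus differ by $O(|\varpi|+\eps)$. By Gronwall's lemma, \eqref{eq:ivp} and the Lipschitz continuity of $\fu$,
\begin{equation}\label{eq:slope}
|\zeta-\zeta'|+\max_k\bigl(|x_k-x(t_k)|+|\xi_k-\xi(t_k)|+|u_k-u(t_k)|\bigr)\lesssim|\varpi|+\eps .
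\end{equation}

\emph{Step 3: second differences.} Let $v$ be either $V$ or $W$. In a ball of fixed radius around $a$, $v$ is finite and lies below both paraboloids, and $v(a)=\cP_\zeta(a)=V(a)$. For small $w\in\R^{2n}$ it follows that
\begin{align*}
v(a+w)-2v(a)+v(a-w)&\le\cP_{\zeta'}(a+w)+\cP_\zeta(a-w)-2V(a)\\
&=\cP_{\zeta'}(a)-V(a)+\varpi\cdot w+2M_0|w|^2 .
\end{align*}
Take $w=\pm\tau\mathbf e_j$, with the sign for which $\varpi\cdot w=-\tau|\varpi_j|$, and sum over $j$. By \eqref{eq:gap} and \eqref{eq:slope}, there is a constant $M_1>0$ such that
\[
\tau|\varpi|\le\tau^2\bigl(4nM_0-D^2_\tau v(a)\bigr)+M_1\eps\bigl(|\varpi|+\eps\bigr).
\]
We choose $\tau=2M_1\eps$ and absorb the term in $|\varpi|$. This gives
\[
|\varpi|\le2\tau\bigl(4nM_0-D^2_\tau v(a)\bigr)+\eps .
\]
The right-hand side does not depend on the two solutions chosen. With $v=V$, \eqref{eq:slope} proves (iii). With $v=W$ it gives
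\begin{equation}\label{eq:key}
e_h(a)\lesssim\eps\bigl(1+D^2_\tau\Omega(a)\bigr)\qquad\text{for all }a\in K .
\end{equation}

\emph{Step 4: integration.} On a line parallel to $\mathbf e_j$, the second derivative of $\Omega$ is a positive measure $\mathfrak m$ of mass at most $2\operatorname{Lip}\Omega$. At the point $t$ of this line, the $j$-th term of $D^2_\tau\Omega$ equals
\[
\tau^{-2}\int(\tau-|t-t'|)_+\,\mathrm d\mathfrak m(t').
\]
Its integral in $t$ is the mass of $\mathfrak m$. Since $K$ is bounded, Fubini's theorem gives $\int_KD^2_\tau\Omega\lesssim1$, uniformly in $\tau$. With \eqref{eq:key}, this is (iv) for $\mu=1$. Moreover $\tau D^2_\tau\Omega\le4n\operatorname{Lip}\Omega$, so $e_h\lesssim1$, and the other exponents follow.

The same $j$-th term is at most $\tau^{-1}\mathfrak m((t-\tau,t+\tau))$. By the Hardy--Littlewood theorem \cite[Theorem~7.4]{Ru87}, the set where the supremum of this quantity over $\tau$ exceeds $\Lambda$ has length at most $6\,\mathfrak m(\R)/\Lambda$. By Fubini's theorem again, the lower semicontinuous function $\sup_{\tau>0}D^2_\tau\Omega$ belongs to weak $L^1(K)$. So (v) holds with $\kappa$ a multiple of $1+\sup_{\tau>0}D^2_\tau\Omega$.
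\end{proof}

\begin{remark}
In the interior of $K$, both $V$ and $V_h$ are locally semiconcave by Lemma~\ref{lem:support}. Where they are differentiable, their gradients are the initial costates. Hence (iv) gives
\[
\|\nabla V_h-\nabla V\|_{L^1(\inte K)}\lesssim h^\gamma .
\]
Interpolating between (ii) and semiconcavity would give only $h^{\gamma/2}$. Lemma~\ref{lem:phi} is what recovers the full order.
\end{remark}

\begin{remark}
By (iii), the order is $\gamma$ at every $a\in K$ at which $V$ has a quadratic minorant touching it locally. Note also that the exponent enters the proof only through \eqref{eq:ivp}. Any better estimate for this initial value problem in the saturated case, uniform on $\cN$, carries over to (ii)--(v).
\end{remark}

The following example shows that the estimates cannot be improved for any of the schemes in Proposition~\ref{prop:order}.

\begin{example}\label{ex:sharp}
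Let the quadrature be exact up to degree $2d-1$, so that $r=2d$. Take $n=3$, $T=1$, $U=\R$, $l=0$, $R$ large, and
\[
L=\tfrac12|\dot q|^2,\qquad F=\bigl(u+\dot q_3^2,\ 0,\ q_2^{d-1}\bigr),\qquad C=\tfrac12u^2,\qquad \Phi=\Psi(p_1)-\tfrac12p_1^2 ,
\]
where $\Psi$ is chosen below. Here the subscripts denote components.

The second component is integrated exactly. The exact velocity $\dot q_3$ is a polynomial of degree $d$ with leading coefficient $p_2(0)^{d-1}/d$. For the third component the quadrature in \eqref{eq:schemeb} is exact. Hence $p_3$ is exact at the nodes, and on each step the discrete velocity is the $L^2$ projection of $\dot q_3$ onto polynomials of degree $d-1$. Its square is again integrated exactly. By Pythagoras' theorem, the continuous and the discrete final values of $p_1$ are
\[
\varsigma+\int_0^1u\dt\qquad\text{and}\qquad\varsigma-\delta_h+\int_0^1u\dt ,
\]
where
\[
\varsigma=\varsigma(a)=p_1(0)+\int_0^1\dot q_3^2\dt,\qquad \delta_h=\beta_d\,p_2(0)^{2d-2}h^{2d},
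\]
and $\beta_d>0$ depends only on $d$. By Jensen's inequality the optimal controls are constant. The optimal final momentum $y$ therefore minimizes $\Psi(y)-\varsigma y$, and the discrete one minimizes $\Psi(y)-(\varsigma-\delta_h)y$. Let $K$ be a small cube centered at a point where $\varsigma=0$ and $p_2(0)=1$. For both choices of $\Psi$ below, (H1)--(H5) hold.

(a) Take $\Psi(y)=\frac14y^4-\frac12y^2$. For $\varsigma\ne0$ the minimizer has the sign of $\varsigma$ and modulus greater than one. So $e_h\ge2$ on the slab $\{0<\varsigma<\delta_h\}$. As $\partial\varsigma/\partial p_1(0)=1$, the measure of this slab in $K$ is at least a constant times $h^{2d}$. Thus $\|e_h\|_{L^\mu(K)}\gtrsim h^{2d/\mu}$ for every $\mu$, and (iv) is sharp. Any function $\kappa$ as in (v) satisfies $|\{\kappa>t\}|\gtrsim1/t$ for large $t$, so it cannot be integrable. Finally, $V$ is a function of $\varsigma$ with derivative $\varsigma-y$, which is nonzero for small $\varsigma>0$, and $V_h$ is the same function of $\varsigma-\delta_h$. So (ii) is sharp too.

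(b) Take $\Psi'(y)=y^3e^{-1/y^2}$. Then $\Psi$ is smooth and strictly convex, and the solution is unique for every initial state. At the center of $K$ the exact final momentum is $0$, while the discrete one solves $\Psi'(y)=-\delta_h$. Hence $e_h\gtrsim|\log h|^{-1/2}$ at that point, although the mean error is $O(h^{2d})$.
\end{example}

\section{Conclusions}\label{sec:concl}

Under (H1)--(H5), and for unsaturated controls, the global minimizers produced by a Galerkin variational integrator with positive weights have the full order of the integrator in the mean over the initial state. This holds for states, costates and controls at the nodes. Conjugate points and competing minimizers need not be excluded: their effect on the error is bounded by the second differences of the value function, which are bounded in $L^1$.

Several cases are not covered. With abnormal minimizers, both Lemma~\ref{lem:support} and the bound on the multipliers are lost. Without the Legendre condition, in particular for bang-bang problems, the extremal system need not be Lipschitz. For saturated controls we have proved order one, and we do not claim that this is optimal for a given control set. The theorem concerns global minimizers and says nothing about other stationary points that an optimization code may return. Finally, the question raised in \cite{COT15} of whether every variational integrator has the commutation property is not addressed here.

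\end{document}
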